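# Treewidth and the Round Complexity of Network Cost Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In network cost minimization, the nodes of a network choose decision vectors of a fixed dimension $p$ to minimize a sum of convex node costs and link costs. We ask how many rounds are needed when each cost can be evaluated once per round, and how the answer depends on the topology. Existing high-accuracy bounds are polynomial in the condition number or in the number of nodes $n$, even on a line. We prove that on networks of bounded treewidth, which include lines, rings, stars and trees, accuracy $\epsilon$ can be reached in $n^{o(1)}\log(1/\epsilon)$ rounds. The algorithm is deterministic, uses function values only, and needs neither smoothness nor strong convexity. Conversely, for $p\ge2$, every network of large treewidth $w$ requires $w^{\Omega(1)}$ rounds at inverse-polynomial accuracy, even for randomized methods that solve local subproblems exactly. Consequently, a minor-closed family of networks has subpolynomial round complexity if and only if its treewidth is bounded.

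## I. Introduction

Many tasks of estimation and control over networks involve short local decision vectors that are coupled along links. Examples include multitask learning, image denoising and trajectory planning. Evaluating a local cost may require a pass over data or a simulation, and different costs can be evaluated simultaneously. The number of successive rounds of evaluations is therefore a basic measure of difficulty.

Cao and Liu [1] formulated the general network cost minimization problem and treated it by the alternating direction method of multipliers (ADMM) [2]. Their distributed ADMM (DADMM) solves local subproblems exactly, while their linearized version (DLADMM) takes one gradient of each cost per iteration. For smooth, strongly convex costs with condition number $\kappa$, acceleration gives $O(\sqrt\kappa\log(1/\epsilon))$ rounds [3]. The classical matching lower bounds use local variables of large dimension [3], [4]. Richer local models appear in message-passing methods [5] and bundle methods [6].

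Interior-point methods avoid the condition number and take $\widetilde O(\sqrt m)$ iterations for $m$ low-dimensional costs [7], [8]. Dong *et al.* [8], whose work is closest to ours, reduce the *total* number of queries to $O(m\log(m/\epsilon))$, but make these queries sequentially. Small treewidth is known to make interior-point iterations cheap [9], without reducing their number. Round complexity has also been studied for objectives with no local structure [10].

None of these results says which topologies make the problem intrinsically easy. In [1], the line, star, complete and small-world networks are compared by simulation. Dynamic programming does not settle even the line, because each level of a nested elimination multiplies the number of evaluations.

This paper shows that the deciding parameter is treewidth. The contributions are as follows.

- For fixed $p$, fixed treewidth and any $\delta>0$, we give an algorithm that needs $O(n^\delta\log(1/\epsilon))$ rounds for arbitrary bounded convex costs (Theorem 1). This is the main result.
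- On a line with smooth, strongly convex costs, $O(\kappa^\delta\log(1/\epsilon))$ rounds suffice, independently of $n$ (Corollary 1).
- For $p\geq2$, every network of large treewidth $w$ requires $w^{\Omega(1)}$ rounds (Theorem 2). This covers both DADMM and DLADMM and yields a dichotomy for minor-closed families (Corollary 2).

Section II states the problem and develops the algorithm. Section III analyzes its convergence. Section IV treats the impact of topology, and Section V concludes.

## II. Problem Statement and Algorithm Development

We first specify the problem and the measure of complexity. We then recall some facts about barriers and use them to develop the algorithm.

### A. The Statement of the Problem

Let the network be a simple undirected graph with $n\ge2$ nodes. Node $i$ has neighbor set $\Omega_i$ and decision vector $x_i\in\mathbb R^p$. The problem of [1] is to minimize

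$$F(x)=\sum_{i=1}^n f_i(x_i)+\sum_{i=1}^n\sum_{j\in\Omega_i}g_{ij}(x_i,x_j)=\sum_{e=1}^m h_e(x_{[e]}).\tag{1}$$

Here $h_1,\dots,h_m$ enumerate the *local costs* $f_i$ and $g_{ij}$, and $x_{[e]}$ is the argument of $h_e$. The optimal value is $F^*$.

In one **round**, an algorithm sends one query to each local cost. The queries may depend on all answers from earlier rounds. There are three kinds of query:

- A *value query* returns $h_e(y)$ at a chosen point $y$.
- A *gradient query* also returns $\nabla h_e(y)$.
- A *minimization query* specifies a closed proper convex function $\psi$. It returns the minimizer of $h_e+\psi$, together with the value and gradient of $h_e$ there.

The third kind includes the others, since $\psi$ may be the indicator of a point. We use one of the following two assumptions.

**Assumption 1.** Each $x_i$ is restricted to $[-1,1]^p$. Each local cost is convex and continuous on its cube, with values in $[0,1]$.

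**Assumption 2.** The variables are unrestricted. Each local cost is $\tau$-strongly convex with $L$-Lipschitz gradient. We write $\kappa=L/\tau$.

A *tree decomposition* is a tree whose vertices are sets of nodes, called bags. The two ends of each link must share a bag, and the bags containing any given node must form a nonempty subtree. The *treewidth* $w$ is the least possible maximum bag size, minus one.

**Remark 1.** Assumption 2 is the setting of the linear convergence theorem in [1], and an iteration of DLADMM is one round of gradient queries. As usual in oracle complexity, we do not count arithmetic or the exchange of answers between rounds.

### B. Preliminaries of Barriers and Weighted Centers

Put $D=p(3w+3)+2$. A cone is *proper* if it is closed, convex and pointed, with nonempty interior. For a proper cone $K$ with dual $K^*$, write $u\preceq v$ if $v-u\in K$, and let $[0,v]=\{u:0\preceq u\preceq v\}$. We use the same notation in $K^*$.

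There is $\nu=\nu(D)\ge2$ such that every proper cone of dimension at most $D$ has a $\nu$-logarithmically homogeneous self-concordant barrier $\Phi$ [7, Ch. 2]. Fix one for each cone. For $\xi\in\operatorname{int}K$, put $\sigma(\xi)=-\nabla\Phi(\xi)\in\operatorname{int}K^*$ and $\|u\|_\xi^2=u^{\mathsf T}\nabla^2\Phi(\xi)u$. Let $\|\cdot\|^*_\xi$ be the dual norm. The following properties are standard [7]:

$$\langle\sigma(\xi),\xi\rangle=\|\xi\|_\xi^2=(\|\sigma(\xi)\|^*_\xi)^2=\nu,\tag{2}$$

$$\xi\pm u\in K\ \text{ if }\|u\|_\xi\le1,\qquad \sigma(\xi)\pm s\in K^*\ \text{ if }\|s\|_\xi^*\le1.\tag{3}$$

For $u\in K$ and $s\in K^*$, property (3) gives

$$\|u\|_\xi\le\langle\sigma(\xi),u\rangle,\qquad u\preceq\langle\sigma(\xi),u\rangle\,\xi,\qquad \|s\|_\xi^*\le\langle s,\xi\rangle.\tag{4}$$

The distance between two Euclidean norms is $\sup_{u\ne0}\big|\log(\|u\|/\|u\|')\big|$. We write $d(\xi,\xi')$ for the distance between $\|\cdot\|_\xi$ and $\|\cdot\|_{\xi'}$. The points $\xi,\xi'$ may belong to different cones in the same space.

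Under Assumption 1, let $K_e$ be the closed cone generated by the vectors $(1,y,c)$ with $y$ in the cube and $c\ge h_e(y)$. This cone is proper.

A *primal tuple* $X$ consists of vectors $X_e=(1,x_{[e]},c_e)$ with a common $x$. A *dual tuple* $S$ consists of vectors $S_e=(b_e,\lambda_e,1)$. Here $\lambda_e$ has one block in $\mathbb R^p$ for each node of $e$, and the blocks attached to any one node sum to zero. With $b(S)=\sum_e b_e$ and $c(X)=\sum_e c_e$, all such tuples satisfy

$$\sum_e\langle S_e,X_e\rangle=b(S)+c(X).\tag{5}$$

Let $\mathcal T=\{t\in\mathbb R^m:t_e\ge\frac1{2m},\ \sum_et_e=1\}$. For weights $t\in\mathcal T$ and a scale $\mu>0$, let $X(t)$ minimize $c(X)+\mu\sum_et_e\Phi_e(X_e)$ over primal tuples. Put $S_e(t)=\mu t_e\sigma(X_e(t))$. We call $(X(t),S(t))$ a **center** at scale $\mu$. It is continuous in $t$ by the implicit function theorem. The optimality conditions say that $S(t)$ is a dual tuple, so (2) and (5) give

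$$b(S(t))+c(X(t))=\nu\mu,\qquad -b(S(t))\le F^*\le c(X(t)).\tag{6}$$

### C. Development of the Weighted Center Sampling (WCS) Algorithm

An interior-point method, with uniform weights [7] or adaptive weights [11], follows a single center as $\mu$ decreases. We follow the centers for all weights at once, using the following summary.

**Definition.** A *$(\Lambda,\gamma)$-atlas* at scale $\mu$ assigns to each $e$ a list $\mathcal L_e$ of at most $\Lambda$ Euclidean norms, with the following property. For every $t\in\mathcal T$, the indices $e$ for which $\|\cdot\|_{X_e(t)}$ is within distance $\log\Lambda$ of $\mathcal L_e$ have total $t$-weight at least $\gamma$.

Proposition 1 below shows that a $(\Lambda_0,0.97)$-atlas always exists with $\Lambda_0=O(m^\delta)$. The algorithm keeps a known model $h'$ of the costs, takes an atlas of the model, and samples the true costs as that atlas dictates. Set $\Lambda=200\nu\Lambda_0$ and $\eta=1/(68\nu)$.

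> **Algorithm 1: The WCS algorithm**
>
> 1. Evaluate each $h_e$ at the corners of its cube. Set $h'_e=0$ and $\mu=m$.
> 2. **Repeat:**
> 3. Halve $\mu$. Take a $(\Lambda_0,0.97)$-atlas $(\mathcal L_e)$ of the instance $h'$ at scale $\mu$.
> 4. For each $e$ and each norm in $\mathcal L_e$, take a smallest $(\eta/\Lambda)$-net of the ball of radius $20\nu\Lambda$ about the origin. For each net point $(a,y,c)$ with $a>0$ and $y/a$ in the cube, evaluate $h_e(y/a)$.
> 5. Let $h'_e$ be the largest convex function on the cube that does not exceed $h_e$ at the points evaluated so far.
> 6. **Until** $\nu\mu\le\epsilon$. Output a minimizer of $F'=\sum_eh'_e$.

After step 5, the function $h'_e$ is polyhedral, satisfies $h_e\le h'_e\le1$, and equals $h_e$ at all evaluated points. Thus the model always satisfies Assumption 1.

## III. Convergence Analysis

We first organize the costs into a hierarchy. We then show that small atlases exist (Proposition 1) and deduce the convergence rate (Theorem 1). Assumption 1 is in force until Corollary 1.

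### A. Preliminaries

A graph of treewidth $w$ has a rooted binary tree decomposition of depth $O(\log n)$ with bags of size at most $3w+3$ [12]. Assign each local cost to a bag containing its nodes. Each bag receives at most $(3w+3)^2$ costs.

Starting from the set of all costs, split off the costs of the root bag one at a time. Then separate the two subtrees and recurse, discarding empty sets. This gives a binary hierarchy of *groups* of costs, ending in singletons, of depth at most $C_w\log_2m$ for a constant $C_w$.

The boundary $\partial I$ of a group $I$ consists of the nodes it shares with costs outside $I$. For a singleton we let $\partial I$ contain all its nodes. Every boundary lies in a bag.

Fix a power of two $k\ge\nu$ and keep only every $(\log_2k)$-th level, so that each group has at most $k$ children. By repeating singletons, we may give all branches any common length $N\ge C_w\log m/\log k$.

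Let $K_I$ be the closed cone generated by the vectors $(1,x_{\partial I},c)$ with $x$ in the cube and $c\ge\sum_{e\in I}h_e(x_{[e]})$. It is proper and has dimension at most $D$.

Let $\mathcal Z_I$ be the space of tuples $z_J=(a,y_J,c_J)$, indexed by the children $J$ of $I$, in which $a$ is common and the $y_J$ agree at shared nodes. Define $\pi z=(a,y_{\partial I},\sum_Jc_J)$. If $z\neq0$ and all $z_J\in K_J$, then $\pi z\in K_I\setminus\{0\}$. Hence, for $\xi\in\operatorname{int}K_I$ and a positive probability vector $\theta$ on the children, the minimizer

$$(\xi_J)_J=\arg\min_{z\in\mathcal Z_I}\ \langle\sigma(\xi),\pi z\rangle+\sum_J\theta_J\Phi_J(z_J)\tag{7}$$

exists and is unique. We call the $\xi_J$ the *successors* of $\xi$ under $\theta$.

Given $t$, put $t_I=\sum_{e\in I}t_e$. The *walk* moves from $I$ to a child $J$ with probability $t_J/t_I$. The *type* of $t$ at $I$ is the probability vector with entries $\lceil kt_J/t_I\rceil/(2k)$, with any deficit added to the first entry. There are at most $4^k$ types, and the type $\theta$ satisfies $\theta_J\ge1/(2k)$ and $t_J/t_I\le2\theta_J$.

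For the center with weights $t$, define

$$X_I=\Big(1,x_{\partial I},\sum_{e\in I}c_e\Big),\qquad S_I=\Big(\sum_{e\in I}b_e,\lambda_I,1\Big),$$

where $\lambda_I$ sums the blocks of $\lambda_e$, $e\in I$, at each boundary node. These blocks cancel at all other nodes of $I$. Therefore $X_I\in K_I$, $S_I\in K_I^*$, and $\langle S_I,\pi z\rangle=\sum_J\langle S_J,z_J\rangle$ on $\mathcal Z_I$.

We compare an interior point with the center, and with another interior point, through

$$U_I(\xi)=\langle\sigma(\xi),X_I\rangle+\frac{\langle S_I,\xi\rangle}{\mu t_I},\qquad Q(\xi,\xi')=\langle\sigma(\xi'),\xi\rangle+\langle\sigma(\xi),\xi'\rangle.$$

**Lemma 1.** *Let $\xi,\xi'\in\operatorname{int}K_I$ have successors $\xi_J,\xi'_J$ under $\theta,\theta'$. Fix $t$, and let $J$ be the next step of the walk.*

*(a) $\exp d(\xi,\xi')\le Q(\xi,\xi')\le2\nu\exp d(\xi,\xi')$, and $1\le U_I(\xi')\le Q(\xi,\xi')U_I(\xi)$.*

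*(b) If $\theta$ is the type, then $\mathbb E\,U_J(\xi_J)\le\nu U_I(\xi)$. If $\theta$ is uniform, then $\mathbb E\,U_J(\xi_J)\le kU_I(\xi)$.*

*(c) If $\theta$ and $\theta'$ both equal the type, then $\mathbb E\,Q(\xi_J,\xi'_J)\le2\nu Q(\xi,\xi')$. If one is the type and the other is uniform, then $Q(\xi_J,\xi_J')\le2k\nu Q(\xi,\xi')$ for every $J$.*

*Proof.* See Appendix A. ∎

### B. Existence of Small Atlases

The *record* of a walk is the sequence of types and groups it encounters. By Lemma 1(b), taking successors under the recorded types tracks the center with a loss of only $\nu$ per level, however large $k$ is. There are far too many records to list all the resulting points. The next lemma says that a point of small entropy tracks the center almost as well. Here $H$ denotes Shannon entropy, with natural logarithms.

**Lemma 2.** *There is $C_0$, depending only on $D$, such that for every $k$ as above there is an integer $\ell_0$ with the following property. Let $N$ be a multiple of $\ell_0$, and let $\xi_0$ be interior to the root cone. Draw $t$ from any finitely supported distribution, and let $e$ be the endpoint of the walk from the root. Then some function $\xi\in\operatorname{int}K_e$ of the record satisfies*

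$$\mathbb E\log\frac{U_e(\xi)}{U_{\rm root}(\xi_0)}+H(\xi\mid e)\le C_0N.$$

*Proof.* See Appendix B. ∎

Since $C_0$ does not depend on $k$, the right side can be made an arbitrarily small multiple of $\log m$, up to an additive constant.

**Proposition 1.** *For all $p,w$ and $\delta>0$ there is $C$ such that every instance on a network of treewidth at most $w$ has a $(Cm^\delta,0.97)$-atlas at every scale.*

*Proof.* See Appendix C. ∎

### C. Linear Rate of Convergence

It remains to transfer atlases from the model to the true instance. Primes indicate objects belonging to the model.

We say that $h'$ *matches* $h$ at scale $\mu$ if the following holds. For every center $(X,S)$ of $h$ at scale $\mu/2$, there are a primal tuple $\hat X$ and a dual tuple $\hat S$ with $b(\hat S)+c(\hat X)\le\nu\mu$ and

$$\hat X_e+[0,X_e]\subseteq K'_e,\qquad \hat S_e+[0,S_e]\subseteq (K'_e)^*\qquad\text{for all }e.\tag{8}$$

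The intervals in (8) are taken in the true cones $K_e$ and $K_e^*$.

**Lemma 3.** *(a) The zero instance matches $h$ at scale $m$.*

*(b) Suppose the lists used in step 4 form a $(\Lambda,0.9)$-atlas of $h$ at scale $\mu$. Then the model of step 5 matches $h$ at scale $\mu$, and $\min F'\le F^*+\nu\mu$.*

**Lemma 4.** *If $h'$ matches $h$ at scale $\mu$, then every $(\Lambda_0,0.97)$-atlas of $h'$ at scale $\mu/2$ is a $(\Lambda,0.9)$-atlas of $h$ at scale $\mu/2$.*

*Proof of Lemmas 3 and 4.* See Appendix D. ∎

We can now state the main theorem.

**Theorem 1.** *For all $p,w$ and $\delta>0$ there is $C$ with the following property. Suppose that Assumption 1 holds, the network has treewidth at most $w$, and $0<\epsilon\le1/2$. Then WCS outputs a point $x$ with $F(x)-F^*\le\epsilon$ after at most*

$$C\,n^\delta\log(1/\epsilon)$$

*rounds of value queries. These queries form $O(\log(n/\epsilon))$ nonadaptive batches.*

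*Proof.* We claim that at the start of each pass through the loop, $h'$ matches $h$ at the current scale. Initially this is Lemma 3(a). By Lemma 4, the lists chosen in step 3 form a $(\Lambda,0.9)$-atlas of $h$ at the halved scale. Lemma 3(b) then restores the claim. The same lemma shows that the output satisfies

$$F(x)\le F'(x)=\min F'\le F^*+\nu\mu\le F^*+\epsilon.$$

There are $\lceil\log_2(\nu m/\epsilon)\rceil$ passes. By the volume bound for nets, each pass evaluates each cost at most

$$\Lambda_0\,(1+40\nu\Lambda^2/\eta)^{2p+2}=O(\Lambda_0^{4p+5})$$

times, at points known when the pass begins. Apply Proposition 1 with $\delta/(8p+10)$ in place of $\delta$, and use $m\le(2w+1)n$. ∎

**Corollary 1.** *Suppose Assumption 2 holds. Fix $p,w$ and $\delta>0$, and let $x^0$ be any starting point.*

*(a) On networks of treewidth at most $w$, a point with $F(x)-F^*\le\epsilon\,(F(x^0)-F^*)$ can be found in $O(n^\delta\log(\kappa/\epsilon))$ rounds of gradient queries.*

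*(b) On the line, a randomized algorithm achieves the same bound in expectation in $O(\kappa^\delta\log(1/\epsilon))$ rounds, for every $n$.*

*Proof.* (a) One round gives $\nabla F(x^0)$. The minimizer $x^*$ is within distance $R=\|\nabla F(x^0)\|/\tau$ of $x^0$. Subtract from each local cost its linearization at $x^0$, and add $\langle\nabla_iF(x^0),x_i-x_i^0\rangle$ to $f_i$. This changes $F$ by a constant.

On the cube of half-width $R$ about $x^0$, each cost now varies by $O(LR^2)$. Moreover, $F(x^0)-F^*\ge\tau^2R^2/(2mL)$. After rescaling, apply Theorem 1 with accuracy of order $\epsilon/(m\kappa^2)$.

(b) Put $\ell=\lceil20\kappa\rceil$. At the current point $x$, freeze the nodes in a uniformly random residue class modulo $\ell$. Let $\tilde x$ agree with $x$ at the frozen nodes and with $x^*$ elsewhere. Since $F$ is $5L$-smooth and $\tau$-strongly convex,

$$\mathbb E\,F(\tilde x)-F^*\le\frac{5L}{2\ell}\|x-x^*\|^2\le\frac14\big(F(x)-F^*\big).$$

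The unfrozen nodes form independent line problems with fewer than $\ell$ nodes and condition number $O(\kappa)$. Solve them simultaneously to relative accuracy $1/4$, using (a) with $\delta/2$. This halves the expected error in $O(\kappa^\delta)$ rounds. Repeat $\lceil\log_2(1/\epsilon)\rceil$ times. ∎

**Remark 2.** Answers need to be pooled across the network only once per batch. Nevertheless, Theorem 1 is a bound on information. Its constants are very large, and we do not claim that atlases can be computed efficiently.

## IV. Impact of Network Topology

We now show that the restriction on treewidth cannot be dropped.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $p\ge2$, and consider any $n$-node network whose treewidth $w$ is sufficiently large in terms of $p$. Every randomized algorithm that attains $F(x)-F^*\le n^{-C}$ with probability at least $1/2$ on all instances satisfying Assumption 1 needs at least $w^c$ rounds.*

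*The hard costs extend to smooth, strongly convex functions with $\kappa=n^{O(1)}$, and the bound holds even with minimization queries.*

*Proof.* See Appendix E. ∎

**Corollary 2.** *Fix $p\ge2$ and a minor-closed family of networks. Under Assumption 1, exactly one of the following holds.*

1. *The family has bounded treewidth, and every inverse-polynomial accuracy is attainable in $n^{o(1)}$ rounds.*
2. *The family contains all planar grids, and some inverse-polynomial accuracy requires $n^{\Omega(1)}$ rounds on them.*

*Proof.* A minor-closed family of unbounded treewidth contains all grids, by the grid-minor theorem [15]. The square grid on $n$ nodes has treewidth $\sqrt n$. Apply Theorems 1 and 2. ∎

**Remark 3.** In the hard instances, each node touches at most one cost that is not known in advance. Thus the joint minimization over the links of a node in DADMM is a single minimization query, and Theorem 2 applies to both algorithms of [1].

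**Remark 4.** The line and the star fall under Theorem 1. Complete networks, expanders and the pixel grids of image denoising fall under Theorem 2. The simulations in [1] found both the line and the complete network slow. Our results distinguish the two in the worst case: fast communication reduces the number of evaluation rounds to $n^{o(1)}$ on the line, but cannot do so on the complete network.

## V. Conclusions

For decision vectors of fixed dimension, network cost minimization on graphs of bounded treewidth takes $n^{o(1)}\log(1/\epsilon)$ rounds of local evaluations. For $p\ge2$, no other minor-closed family admits such a bound. It remains open whether $n^{o(1)}$ can be replaced by a power of $\log n$, and whether the bound can be attained with little arithmetic. We have also not determined the exact exponent on grids.

## Appendix A: Proof of Lemma 1

(a) If $\|u\|_\xi\le1$, then $u$ is the difference of the two vectors $\frac12(\xi\pm u)\in K_I$. By (4), $\|u\|_{\xi'}\le\langle\sigma(\xi'),\xi\rangle$. Together with the symmetric bound, this gives $\exp d\le Q$. Conversely, (2) gives

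$$\langle\sigma(\xi'),\xi\rangle\le\sqrt\nu\,\|\xi\|_{\xi'}\le\nu\exp d(\xi,\xi').$$

By (4), $X_I\preceq\langle\sigma(\xi),X_I\rangle\xi$ and $\xi'\preceq\langle\sigma(\xi),\xi'\rangle\xi$. Pairing these with $\sigma(\xi')$ and $S_I$, respectively, yields $U_I(\xi')\le Q(\xi,\xi')U_I(\xi)$.

Finally, pair the first relation with $S_I$ and use $\langle S_I,X_I\rangle=\nu\mu t_I$. This shows that the product of the two terms of $U_I(\xi)$ is at least $\nu$. Hence $U_I\ge1$ everywhere.

(b) The optimality condition for (7) is

$$\sum_J\theta_J\langle\sigma(\xi_J),z_J\rangle=\langle\sigma(\xi),\pi z\rangle\qquad\text{for all }z\in\mathcal Z_I.\tag{9}$$

For $z=(\xi_J)_J$, the left side equals $\nu$. So (4) gives

$$\pi\big((\xi_J)_J\big)\preceq\nu\xi.\tag{10}$$

Taking $z=(X_J)_J$ in (9), and pairing (10) with $S_I$, we obtain

$$\sum_J\theta_J\langle\sigma(\xi_J),X_J\rangle=\langle\sigma(\xi),X_I\rangle,\qquad\sum_J\langle S_J,\xi_J\rangle\le\nu\langle S_I,\xi\rangle.$$

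We have $t_J/t_I\le2\theta_J$ for the type and $t_J/t_I\le k\theta_J$ for the uniform vector. Both claims follow, since $2\le\nu\le k$.

(c) Apply (9) for $(\xi',\theta')$ to $z=(\xi_J)_J$ and use (10). This gives

$$\sum_J\theta'_J\langle\sigma(\xi'_J),\xi_J\rangle\le\nu\langle\sigma(\xi'),\xi\rangle.$$

The same holds with the roles exchanged. The first claim follows from $t_J/t_I\le2\theta_J$, and the second from $\theta_J,\theta'_J\ge1/(2k)$. ∎

## Appendix B: Proof of Lemma 2

We use one geometric theorem. Lang and Schlichenmaier [13] proved that homogeneous Hadamard manifolds have finite Nagata dimension. The positive definite matrices form such a manifold, and its metric is bi-Lipschitz equivalent to our distance between norms. Their theorem therefore gives the following.

**Fact.** *There is $c_1=c_1(D)$ such that, for every $r>0$, the Euclidean norms on a space of dimension at most $D$ can be partitioned into pieces of diameter at most $c_1r$, with every ball of radius $r$ meeting at most $c_1$ pieces.*

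The proof has two parts. If consecutive blocks of the record are nearly independent, then the piece containing the tracked point has small entropy. An extremal argument shows that the worst case has nearly independent blocks.

**Step 1: An extremal problem.** An *experiment of length $\ell$* consists of the following data:

- an instance and a scale, with a hierarchy in which each group has at most $k$ children and a cone of dimension at most $D$;
- a group $I_0$ with at least $\ell$ levels below it, and a point $\xi_0\in\operatorname{int}K_{I_0}$;
- a finitely supported distribution of $t$.

Draw $t$, run the walk $I_0,I_1,\dots,I_\ell$, and let $B$ be its record. A *strategy* is a function $\xi=\xi(B)\in\operatorname{int}K_{I_\ell}$. Its loss is

$$\mathsf D=\mathbb E\log\big(U_{I_\ell}(\xi)/U_{I_0}(\xi_0)\big).$$

Put $\beta=1/\log(k4^k)$, so that $\beta H(B)\le\ell$. For $\Gamma\ge1$, define

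$$V_\Gamma(\ell)=\sup_{\text{experiments}}\ \inf_{\text{strategies}}\ \big[\mathsf D+\Gamma H(\xi\mid I_\ell)+\beta H(B)\big].$$

This is nondecreasing in $\Gamma$, and it is not $-\infty$ because $U_I\ge1$. Taking successors under uniform vectors gives a strategy that depends only on $I_\ell$. Lemma 1(b) and Jensen's inequality then give

$$V_\Gamma(\ell)\le\ell(\log k+1)\qquad\text{for every }\Gamma.\tag{11}$$

**Step 2: Composition.** Cut the record of an experiment of length $q\ell$ into blocks $B_1,\dots,B_q$ of length $\ell$. We choose points $\xi^1,\dots,\xi^q$ successively. Write $G_j=(I_{j\ell},\xi^1,\dots,\xi^j)$ and $G=G_q$, and let $\xi^0=\xi_0$.

Conditionally on $G_{j-1}$, block $j$ is an experiment of length $\ell$ started at $\xi^{j-1}$, since the conditioning only changes the distribution of $t$. Let $\xi^j$ be the output of a nearly optimal strategy for that experiment.

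The losses add up to the loss $\mathsf D$ of $\xi^q$. The entropies of the outputs satisfy

$$\sum_jH(\xi^j\mid G_{j-1},I_{j\ell})\ge H(G\mid I_{q\ell})\ge H(\xi^q\mid I_{q\ell}).$$

Since $G_j$ determines $G_{j-1}$ and is a function of $(G_{j-1},B_j)$, we also have

$$\sum_jH(B_j\mid G_{j-1})=H(G)+\sum_jH(B_j\mid G_j)\ge H(B)+\mathsf C,$$

where $\mathsf C=\sum_jH(B_j\mid G)-H(B\mid G)\ge0$. Hence, for any $\varepsilon'>0$, we can arrange that

$$\mathsf D+\Gamma H(G\mid I_{q\ell})+\beta H(B)+\beta\,\mathsf C\le qV_\Gamma(\ell)+\varepsilon'.\tag{12}$$

In particular, $V_\Gamma(q\ell)\le qV_\Gamma(\ell)$ for all $q$ and $\ell$.

From now on fix $q=\max\{2,\lceil\log k\rceil\}$, and let $\ell\to\infty$ through powers of $q$. The monotone limit $v(\Gamma)=\lim V_\Gamma(\ell)/\ell$ exists. Put

$$C_1=\log\nu+c_1(2+\log2\nu).$$

It suffices to prove $v(1)<C_1+2$. Indeed, then $V_1(\ell_0)<(C_1+2)\ell_0$ for some $\ell_0$, and composition gives the lemma with $C_0=C_1+2$. Suppose, for a contradiction, that $v(1)\ge C_1+2$.

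**Step 3: Extremal experiments have nearly independent blocks.** Fix $\Gamma\ge1$ and put $\Delta=v(\Gamma+\beta)-v(\Gamma)$. Choose an experiment of length $q\ell$ in which every strategy satisfies

$$\mathsf D+\Gamma H(\xi\mid I_{q\ell})+\beta H(B)\ge q\ell\,v(\Gamma)-1.\tag{13}$$

Apply (12) to this experiment with $\Gamma+\beta$ in place of $\Gamma$, and subtract (13) for the composed strategy. We obtain a function $G$ of the record, determining $I_{q\ell}$, such that

$$H(G\mid I_{q\ell})+\mathsf C\le\big(\Delta/\beta+o(1)\big)\,q\ell.\tag{14}$$

**Step 4: A second strategy.** In the same experiment, let $\zeta$ be obtained from $\xi_0$ by taking successors under the recorded types at all $q\ell$ steps. Apply the Fact with $r=q\ell(2+\log2\nu)$, and let $Y$ be the piece containing $\|\cdot\|_\zeta$.

For each possible value of $(I_{q\ell},Y)$, fix an interior point of $K_{I_{q\ell}}$ whose norm lies in $Y$. The second strategy outputs this point. By Lemma 1(a), Lemma 1(b) and Jensen's inequality, its loss is at most

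$$q\ell\log\nu+\log2\nu+c_1r=C_1q\ell+O(1).\tag{15}$$

To bound its entropy, define $\zeta^{(j)}$ like $\zeta$ and along the same walk, but using uniform vectors during block $j$. This point is determined by $I_{q\ell}$ and the other blocks $B_{-j}$. By Lemma 1(c) and $\log k\le q$,

$$\mathbb E\,Q(\zeta,\zeta^{(j)})\le2\nu\,k^\ell(2\nu)^{q\ell}\le2\nu\exp(r-q\ell).$$

Thus $d(\zeta,\zeta^{(j)})\le r$ except with probability at most $2\nu\exp(-q\ell)$. When this distance bound holds, $Y$ is one of at most $c_1$ pieces determined by $(B_{-j},G)$. In all cases $Y$ takes at most $\exp(q\ell/\beta)$ values. Therefore

$$H(Y\mid B_{-j},G)\le\log2+\log c_1+2\nu\exp(-q\ell)\,q\ell/\beta=O(1).$$

We now use an entropy calculation of the kind introduced by Han [14]. All entropies in the next two displays are conditional on $G$. Since $Y$ is a function of $B$,

$$H(B)-H(Y)=H(B\mid Y)\ge\sum_jH(B_j\mid B_{-j},Y)\ge\sum_jH(B_j\mid B_{-j})-O(1).$$

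By subadditivity,

$$H(B_j\mid B_{-j})\ge H(B)-\sum_{i\ne j}H(B_i)=H(B_j)-\mathsf C.$$

Together these give $H(Y\mid G)\le(q-1)\mathsf C+O(1)$. With (14), we conclude that

$$H(Y\mid I_{q\ell})\le H(G\mid I_{q\ell})+H(Y\mid G)\le\big(q\Delta/\beta+o(1)\big)\,q\ell.\tag{16}$$

**Step 5: The contradiction.** Insert (15), (16) and $\beta H(B)\le q\ell$ into (13), and let $\ell\to\infty$. This gives

$$v(\Gamma)\le C_1+1+q\Gamma\Delta/\beta.$$

Since $v(\Gamma)\ge v(1)\ge C_1+2$, it follows that

$$v(\Gamma+\beta)-v(\Gamma)\ge\frac{\beta}{q\Gamma}\qquad\text{for every }\Gamma\ge1.$$

Summing over $\Gamma=1,1+\beta,1+2\beta,\dots$ shows that $v$ is unbounded. This contradicts (11). ∎

## Appendix C: Proof of Proposition 1

Choose $k$ so that $C_0C_w/\log k\le\delta/200$. Let $N$ be the least multiple of $\ell_0$ that is at least $C_w\log m/\log k$.

The root cone is $\{(a,c):a\ge0,\ c\ge aF^*\}$. Take $\xi_0=(1,F^*+\mu)$. By (6), $X_{\rm root}\preceq\nu\xi_0$ and $\langle S_{\rm root},\xi_0\rangle\le(\nu+1)\mu$. Hence $U_{\rm root}(\xi_0)\le3\nu^2$ for every $t$.

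At a singleton, $U_e(\xi)=Q(X_e(t),\xi)\ge\exp d(X_e(t),\xi)$. So for every finitely supported distribution of $t$, Lemma 2 supplies $\xi$ with

$$\mathbb E\Big[d(X_e(t),\xi)+\log\frac1{\Pr(\xi\mid e)}\Big]\le\frac R{100},\qquad R:=100\,(C_0N+\log3\nu^2)\le\frac\delta2\log m+O(1).$$

Both terms are nonnegative, so with probability at least $0.99$ both are at most $R$. For each $e$, list the values of $\xi$ with $\Pr(\xi\mid e)\ge\exp(-R)$. Each list has at most $\exp R$ members.

Say that the lists *cover* $(e,t)$ if $X_e(t)$ is within distance $R$ of the list for $e$. The walk ends at $e$ with probability $t_e$. Thus the covered weight is at least $0.99$ on average over $t$.

By uniform continuity, there is a finite set $\mathcal T_0\subset\mathcal T$ with the following property. Each $t\in\mathcal T$ has some $t^0\in\mathcal T_0$ with $\|t-t^0\|_1\le0.01$ and $d(X_e(t),X_e(t^0))\le1$ for all $e$.

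On $\mathcal T_0$ there are finitely many patterns of coverage. The minimax theorem therefore gives random lists, each of size at most $\exp R$, whose expected covered weight is at least $0.99$ for *every* $t\in\mathcal T_0$.

Call $(e,t)$ *heavy* if it is covered with probability at least $1/2$. For each $t\in\mathcal T_0$, the heavy pairs have weight at least $0.98$. For each $e$, choose a maximal set of points $X_e(t)$, with $(e,t)$ heavy, at mutual distances greater than $2R$. Their balls of radius $R$ are disjoint, and each meets the random list with probability at least $1/2$. So the set has at most $2\exp R$ points.

Let $\mathcal L_e$ consist of the norms of these points. By maximality and the choice of $\mathcal T_0$, the lists form a $(\Lambda_0,0.97)$-atlas with $\Lambda_0=\exp(2R+1)=O(m^\delta)$. ∎

## Appendix D: Proofs of Lemmas 3 and 4

**Lemma 3(a).** Take $\hat X_e=(1,0,0)$ and $\hat S_e=(1,0,1)$, so that $b(\hat S)+c(\hat X)=m$. The first inclusion in (8) holds because $K_e\subseteq K'_e$ and $\hat X_e\in K'_e$.

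If $s\in[0,S_e]$, then the last coordinate of $s$ lies in $[0,1]$. For $u=(1,y,c)\in K'_e$ we have $(1,y,c+1)\in K_e$, so $\langle s,u\rangle\ge-1$. Hence $\langle s+\hat S_e,u\rangle\ge c\ge0$, which proves the second inclusion. ∎

**Lemma 3(b).** Fix a center $(X,S)$ of $h$ at scale $\mu/2$. For $\hat t\in\mathcal T$, let $(\hat X,\hat S)$ be the center of $h$ at scale $\mu$ with weights $\hat t$. Call $e$ *bad* for $\hat t$ if $\|\cdot\|_{\hat X_e}$ is farther than $\log\Lambda$ from $\mathcal L_e$, or if

$$\langle\hat S_e,X_e\rangle+\langle S_e,\hat X_e\rangle>15\nu\mu\hat t_e.\tag{17}$$

The left sides of (17) are nonnegative, and by (5) and (6) they sum to $\frac32\nu\mu$. So the bad indices always have $\hat t$-weight at most $0.2$.

We claim that some $\hat t$ has no bad index. For each $e$, the set of $\hat t$ for which $e$ is bad is open in $\mathcal T$. Choose a continuous function $\phi_e\ge0$ that is positive exactly on this set. If the claim failed, then

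$$\hat t\mapsto\Big(\frac1{2m}+\frac{\phi_e(\hat t)}{2\sum_{e'}\phi_{e'}(\hat t)}\Big)_e$$

would map $\mathcal T$ continuously into itself. By Brouwer's theorem it would have a fixed point. At that point the bad indices would have weight at least $1/2$, a contradiction.

Fix such a $\hat t$ and an index $e$, and measure all lengths in $\|\cdot\|_{\hat X_e}$. One of the nets in step 4 is $\eta$-dense in the ball of radius $20\nu$. The cones $K_e$ and $K'_e$ contain the same points of this net. Consequently:

> $(*)$ If $\|u\|\le19\nu$ and one of the two cones contains the ball of radius $2\eta$ about $u$, then the other contains $u$.

To see this, take any unit vector $z$. Some net point within $\eta$ of $u+\eta z$ lies in that ball and is at least as far as $u$ in the direction $z$. So $u$ is in the convex hull of the net points in the ball.

Now let $u\in[0,X_e]$. By (4) and the failure of (17), $\|u\|\le15\nu$. By (3), $K_e$ contains the unit ball about $\hat X_e+u$. Thus $(*)$ gives $\hat X_e+u\in K'_e$, which is the first inclusion in (8).

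Similarly, $(*)$ shows that $K'_e$ contains the ball of radius $1/2$ about $\hat X_e$. Let $u'\in K'_e$ have unit length, and put $u=u'+4\eta\hat X_e$. Then $K'_e$ contains the ball of radius $2\eta$ about $u$, so $u\in K_e$. For $s\in[0,S_e]$, properties (2) and (4) and the failure of (17) give

$$\langle s+\hat S_e,u'\rangle\ge\mu\hat t_e\|u\|-4\eta\langle S_e+\hat S_e,\hat X_e\rangle\ge\mu\hat t_e\,(1-4\eta\sqrt\nu-64\eta\nu)\ge0.$$

This is the second inclusion in (8). Finally, $\hat X_e\in K'_e$ for all $e$, so (6) gives $\min F'\le c(\hat X)\le F^*+\nu\mu$. ∎

**Lemma 4.** Fix $t$. Let $(X,S)$ and $(X',S')$ be the centers of $h$ and $h'$ at scale $\mu/2$. Take $\hat X,\hat S$ as in (8), and put $\mu_e=\mu t_e/2$.

If $\|u\|_{X_e}\le1$, then $\frac12(X_e\pm u)\in[0,X_e]$. So $u$ is the difference of the two vectors $\hat X_e+\frac12(X_e\pm u)\in K'_e$. By (4),

$$\mu_e\|u\|_{X'_e}\le\langle S'_e,X_e+2\hat X_e\rangle.$$

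Likewise, if $\|s\|^*_{X_e}\le1$, then $\hat S_e+\frac12(S_e\pm\mu_es)\in(K'_e)^*$, and

$$\mu_e\|s\|^*_{X'_e}\le\langle S_e+2\hat S_e,X'_e\rangle.$$

Hence $\mu_e\exp d(X_e,X'_e)$ is at most the sum of the two right sides. By (5) and (6), these sums add up over $e$ to

$$3\big[b(S')+c(X')\big]+\big[b(S)+c(X)\big]+2\big[b(\hat S)+c(\hat X)\big]\le4\nu\mu.$$

Therefore $\sum_et_e\exp d(X_e,X'_e)\le8\nu$. The indices with $d(X_e,X'_e)>\log(200\nu)$ thus have weight at most $0.04$. The triangle inequality completes the proof. ∎

## Appendix E: Proof of Theorem 2

We encode pointer chasing [16] in a convex system, and hide each pointer by secret sharing with a linear code [17]. Apart from $n,m,p,w$ and $\tau$, notation in this appendix is local.

**Step 1: The hidden data.** Fix a sufficiently large power of two $k\ge2^{18}$. By the Gilbert–Varshamov argument, some binary linear code of length $k+1$ and dimension $k/2$ has distance and dual distance greater than $k/10$. For $\xi\in\{0,1\}$, let $\mathcal C_\xi\subset\{0,1\}^k$ consist of the codewords that begin with $\xi$, with that bit removed.

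The sets $\mathcal C_0$ and $\mathcal C_1$ are at Hamming distance at least $k/20$. Their uniform distributions have the same marginals on any set of at most $k/20$ coordinates.

For a large integer $s$, put $T=2^s$, $N=64^s$ and $q=k^s$. Fix $\mathcal A\subset\mathbb F_q$ of size $N$. The *states* are the $M=Nq$ pairs $(a,g)\in\mathcal A\times\mathbb F_q$. We also identify them with strings of $b=\log_2M=O(s)$ bits.

Let $\pi_1,\dots,\pi_T$ be independent uniform permutations of the states. Fix a state $u_1$, and put $u_{t+1}=\pi_t(u_t)$.

For each $(t,r,u)$, place the $r$-th bit of $\pi_t(u)$ at the root of a $k$-ary tree of depth $s$. Recursively, give the children of a vertex with bit $\xi$ an independent uniform word from $\mathcal C_\xi$. Index the leaves by $j\in\mathbb F_q$.

For each $(t,r)$ and $(j,g')\in\mathbb F_q^2$, form a *table* $(\xi_a)_{a\in\mathcal A}$. Its entry $\xi_a$ is leaf $j$ of the tree of the state $(a,g'-aj)$. For fixed $(t,r)$, two distinct states share at most one table.

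**Step 2: A cone for each table.** Put $\alpha=1/N$. Choose unit vectors $\theta_a^0,\theta_a^1\in\mathbb R^2$ at distance $\alpha$, with vectors of different index $a$ more than $2\alpha$ apart. Define

$$v_a^\xi=(1,\theta_a^\xi),\qquad \ell_a^\xi=(1-\alpha^2/2,\,-\theta_a^{1-\xi}).$$

Then $\langle\ell_a^\xi,v_a^\xi\rangle=0$ and $\langle\ell_a^\xi,v_a^{1-\xi}\rangle=-\alpha^2/2$. All other such products are at most $2$.

Let $K^0=\{(y_0,\bar y)\in\mathbb R^3:\|\bar y\|\le y_0\}$. If $(1,\bar y)\in K^0$ has nonpositive product with $\ell_a^\xi$, then $\|\bar y-\theta_a^{1-\xi}\|\le\alpha$. Hence:

> $(**)$ For nonzero $y\in K^0$, there is at most one $a$ such that $\langle\ell_a^\xi,y\rangle\le0$ for some $\xi$.

The cone of a table is $K=\{y\in K^0:\langle\ell_a^{\xi_a},y\rangle\ge0\text{ for all }a\}$. By $(**)$, it contains every $v_a^{\xi_a}$.

**Step 3: The convex system.** Introduce nonnegative flows with

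$$z_{1,u}=\mathbf 1[u=u_1],\qquad z_{t,u}=\sum_vz_{t,u,v},\qquad z_{t+1,v}=\sum_uz_{t,u,v}.$$

Each tree vertex has two nonnegative *claims* $c^0,c^1$. At the root of tree $(t,r,u)$, we require $c^\xi=\sum_{v:\,v_r=\xi}z_{t,u,v}$.

Each inner vertex also has variables $\vartheta_\sigma\ge0$ for $\sigma\in\mathcal C_0\cup\mathcal C_1$. Its own claims and those of its $i$-th child must satisfy

$$c^\xi=\sum_{\sigma\in\mathcal C_\xi}\vartheta_\sigma,\qquad c_i^\xi=\sum_{\sigma:\,\sigma_i=\xi}\vartheta_\sigma.$$

Thus $c^0+c^1=z_{t,u}$ throughout the tree. Finally, each table has an input $y=\sum_a(c_a^0v_a^0+c_a^1v_a^1)$, formed from the claims of its leaves. We require $y\in K$.

Only the cones depend on the hidden data. The system has at most $W=2^{O(s)}$ variables and constraints, with coefficients in $[-1,1]$. A unit flow along $u_1,\dots,u_{T+1}$ with truthful claims is a solution, and all its variables lie in $[-1,1]$.

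**Step 4: Approximate solutions reveal $u_{T+1}$.** First consider an exact solution, and put $\delta_t=1-z_{t,u_t}$. In the tree $(t,r,u_t)$, let $\omega$ denote the claim for the wrong bit at a vertex. At each inner vertex, the distance between $\mathcal C_0$ and $\mathcal C_1$ gives $\sum_i\omega_i\ge(k/20)\,\omega$.

At leaf $j$, the corresponding inequality of the table's cone gives

$$\frac{\alpha^2}2\,\omega_j\le2\sum_uz_{t,u},$$

where the sum is over the other states of that table. Each other state occurs for at most one $j$, so $\sum_j\omega_j\le4N^2\delta_t$. The wrong claim at the root is therefore at most $4N^2(20/k)^s\delta_t$.

Any flow from $u_t$ to a state other than $u_{t+1}$ contributes to a wrong root claim for some $r$. Hence

$$\delta_{t+1}\le(1+\rho)\delta_t,\qquad\rho=4bN^2(20/k)^s\le1/T$$

for large $s$. This inequality is a linear combination of the constraints with multipliers bounded by $W^{O(1)}$. If every constraint is violated by at most $\eta$, it therefore holds with an additional term $W^{O(1)}\eta$. Iterating gives $\delta_{T+1}\le W^{O(1)}\eta$, and the total flow in the last layer is within $W^{O(1)}\eta$ of one.

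So if $\eta$ is a sufficiently small inverse power of $W$, the largest of the variables $z_{T+1,u}$ identifies $u_{T+1}$.

**Step 5: Embedding in the network.** Every graph of treewidth $w$ has a square grid minor of side $w^{\Omega(1)}$ [15]. Choose $s$ maximal such that the $W\times W$ grid is a minor. Then $T=w^{\Omega(1)}$ and $W\le n$.

Assign a column to each variable and a row to each constraint. Each grid node uses two coordinates. The first is a copy of its column's variable, and vertical links require these copies to agree.

In the row of a linear constraint, the second coordinate is the running partial sum divided by $W$. The first node initializes it, the horizontal links update it, and the last node tests it.

The three coordinates of a table input occupy consecutive columns. In the row of that table, one link copies the first of them into the second coordinate of the middle node. The next link then sees all three and imposes membership in $K$.

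In the actual network, each grid node becomes a connected set of nodes with equality constraints on its internal links. Every requirement now has the form $x_{[e]}\in C_e$ for a closed convex set $C_e$. For unused costs, let $C_e$ be the whole space. With $\tau=n^{-C}$, define

$$h_e(y)=\frac1{10p}\Big(\operatorname{dist}(y,C_e)^2+\tau\|y\|^2\Big).$$

These costs take values in $[0,1]$ on the cube and have condition number at most $1+n^C$. The solution from Step 3 gives $F^*\le m\tau$.

At any point with error at most $n^{-C}$, all the distances are therefore at most $\sqrt{10p(m+1)}\,n^{-C/2}$. Summing along paths and rows, the system is violated by at most $n^{O(1)}\sqrt p\,n^{-C/2}$. For a large absolute constant $C$ and $n\ge p$, Step 4 shows that such a point reveals $u_{T+1}$.

**Step 6: Each query reads at most one table bit.** A minimization query to a table's cost amounts to minimizing a known strongly convex function of $(y,\tilde y)$ subject to $\tilde y\in K$. The solution also gives the value and the gradient.

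First solve with $K^0$ in place of $K$. If $\tilde y$ satisfies all $2N$ possible inequalities, this is the answer. Otherwise $(**)$ singles out one index $a$, and we read $\xi_a$.

If the actual inequality for $a$ holds, we again have the answer. If it fails, impose it and solve again. It is tight at the new solution, so by $(**)$ all the other inequalities hold.

**Step 7: Few pointers are revealed.** Call a leaf *open* once it has been read. Call an inner vertex open if more than $k/20$ of its children are open.

If a vertex is not open, then the joint distribution of the read leaves below it does not depend on its bit. This follows by induction. The read leaves below non-open children are independent of those children's bits, and the bits of the open children have the same distribution under $\mathcal C_0$ and $\mathcal C_1$.

The algorithm can therefore be simulated round by round. The simulator evaluates $\pi_t(u)$ only when a root $(t,r,u)$ becomes open, and samples newly read leaves from their conditional distributions.

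Suppose there are at most $T/2$ rounds. For each $t$, at most $Tbq^2$ leaves are read, and opening a root takes at least $q/20^s$ of them. So each $\pi_t$ is evaluated at no more than $\gamma M$ states, where $\gamma=b\,(40/64)^s\to0$.

**Step 8: Pointer chasing takes many rounds.** Fix the random choices of the simulator. Say that $u_t$ is *reached* once $\pi_i(u_i)$ has been evaluated for all $i<t$.

Given a transcript in which $u_t$ is not reached, each value of $u_t$ has probability at most $2/M$. Indeed, the first unevaluated pointer is uniform over at least $M/2$ states, and $u_t$ is its image under an independent bijection.

Call $t$ *early* if $\pi_t(u_t)$ is evaluated in a round at whose start $u_t$ is not reached. By a union bound, each $t$ is early with probability at most $2\gamma$.

If $u_{T+1}$ is eventually reached, then the indices that are not early are first evaluated in distinct rounds. So at least $T/2$ indices are early, which has probability at most $4\gamma$ by Markov's inequality. If $u_{T+1}$ is not reached, it is guessed correctly with probability at most $2/M$.

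The success probability is thus at most $4\gamma+2/M<1/2$ for large $s$. Hence more than $T/2=w^{\Omega(1)}$ rounds are necessary. ∎
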